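# Coordinates That Flatten the Strata of Equivalent Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorizations of a matrix into factors of prescribed sizes can be sorted by the ranks of their partial products. Shewchuk and Bhattacharya proved that each class is an analytic manifold, found its dimension, and determined which classes lie in the closure of which. This note reproves these results in full from elementary linear algebra. One explicit rational change of variables makes a class locally flat: its equations simply hold some coordinates constant. This proves at once that the class is a manifold, and gives its dimension and bases for its tangent and normal spaces. The hard step in the closure theorem takes two applications of one counting identity.

**Keywords:** linear neural network, rank stratification, barcode, product of matrices.

## 1 Introduction

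A linear neural network with $L$ layers of weights applies matrices $W_1,\dots,W_L$ to its input in turn, so it computes the product
$$\mu(W_L,\dots,W_1)=W_L\cdots W_1 .$$
The networks that compute a given matrix $W$ form the *fiber* $\mu^{-1}(W)$. A fiber usually has singular points. Fixing the rank of every product of consecutive factors cuts it into pieces called *strata*.

A small example shows our method. Take $W_2=[\,p\ \ q\,]$, $W_1=[\,u\ \ v\,]^\top$, and $W=0$. The fiber is the cone $pu+qv=0$. It has four strata, according to which factors vanish. Near the point $(p,q,u,v)=(0,1,1,0)$, the functions
$$u,\qquad v,\qquad q,\qquad x=(pu+qv)/q$$
are coordinates, and the stratum through that point is the hyperplane $x=0$. We will write down such coordinates at every point of every fiber.

Shewchuk and Bhattacharya [7] showed that the strata are analytic manifolds by appealing to the stratification theorem for semi-algebraic sets. They found the dimension by constructing tangent vectors and normal vectors separately and checking that the two counts add up. Pepin Lehalleur and Rimányi [6] later treated the subject with quiver representations, which is the shortest earlier route I know. It uses Gabriel's theorem, smoothness of group orbits, Voigt's lemma, a calculation of Ext groups, and a passage from orbits to fibers. For the closure order it cites Abeasis and Del Fra [1].

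The proof below uses none of these results as a premise, and it does not need the implicit function theorem. Section 8 says where its ideas come from.

## 2 Notation

Fix $L\ge1$ and layer sizes $d_0,\dots,d_L$. *Layer* $j$ is $\mathbb R^{d_j}$. A *weight vector* is a tuple $\theta=(W_L,\dots,W_1)$ with $W_j\in\mathbb R^{d_j\times d_{j-1}}$. Weight vectors form a space of dimension $d_\theta=\sum_j d_jd_{j-1}$. Put $W_{t\triangleleft s}=W_t\cdots W_{s+1}$, which is the identity if $t=s$.

Intervals are intervals of integers. The *rank list* of $\theta$ is the function
$$r[s,t]=\operatorname{rk}W_{t\triangleleft s},\qquad 0\le s\le t\le L .$$
We set $r(I)=0$ for intervals $I\not\subseteq[0,L]$. A rank list is *valid* if it belongs to some weight vector, and $r\le z$ means that $r(I)\le z(I)$ for all $I$.

Fix $W\in\mathbb R^{d_L\times d_0}$, of rank $R$. The *stratum* $S_r$ consists of the points of $\mu^{-1}(W)$ with rank list $r$. Its Euclidean closure is $\bar S_r$.

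An ordered pair of subintervals $[h,k]$, $[i,l]$ of $[0,L]$ is *linked* if
$$h<i\le k+1\le l .$$
The corresponding *move* adds $1$ to $r(I)$ for every interval $I$ with
$$[i-1,k+1]\subseteq I\subseteq[h,l]$$
and changes no other rank. In [7] this is called a rank-one abstract barcode move.

## 3 A Summary of the Results

The first statement is the main theorem of [7, §5.2], together with that paper's dimension formula.

**Theorem 1.** *Let $r$ be a valid rank list with $r[0,L]=R$. Then $S_r$ is a nonempty embedded analytic submanifold of weight space, of dimension*
$$d_\theta-R\,(d_L+d_0-R)-\sum_{1\le i\le k+1\le L}\bigl(r[i,k+1]-r[i-1,k+1]\bigr)\bigl(r[i-1,k]-r[i-1,k+1]\bigr).$$

The second is its principal result on how the strata meet [7, §7.9].

**Theorem 2.** *Let $r$ and $z$ be valid rank lists with $r[0,L]=z[0,L]=R$. The following are equivalent.*

- **A.** $S_r\subseteq\bar S_z$.
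- **B.** $S_r\cap\bar S_z\neq\emptyset$.
- **C.** $r\le z$.
- **D.** *Some sequence of moves leads from $r$ to $z$ through valid rank lists.*

Section 4 supplies a normal form. Sections 5 and 6 prove the two theorems, independently of each other. Section 7 reads off the tangent and normal spaces.

## 4 Flow Bases and Barcodes

Fix a weight vector $\theta$. A *chain* $b$ is obtained by choosing a nonzero vector $e_{b,h}$ in some layer $h$ and pushing it forward: $e_{b,j}=W_{j\triangleleft h}\,e_{b,h}$ for $j\ge h$. Its *bar* is the interval $[h,k]$ on which these vectors are nonzero. We use the same letter for a chain and its bar, and say that $b$ is *born* at $h$ and *dies* at $k$. Put $e_{b,j}=0$ for $j<h$.

A *flow basis* is a family of chains such that, for each $j$, the vectors $e_{b,j}$ with $j\in b$ form a basis of layer $j$. Its multiset of bars is the *barcode*.

**Lemma 3.** *Every weight vector has a flow basis.*

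*Proof.* Among the finite families of chains that span every layer, choose one with the fewest nonzero vectors, counted chain by chain. Suppose that $\sum_b\lambda_be_{b,j}=0$, where the sum is over a nonempty set of bars containing $j$ and every $\lambda_b\ne0$. Let $c$ be a latest-born bar in this set, born at $i$.

Replace $c$ by the chain starting from $\sum_b\lambda_be_{b,i}$, or delete $c$ if that vector is zero. In each layer $t\ge i$, this replaces $e_{c,t}$ by $\sum_b\lambda_be_{b,t}$, which preserves the span. But the new chain vanishes in layer $j$ and the old one does not. This contradicts minimality. ∎

In a flow basis, $W_{t\triangleleft s}$ sends the basis vectors whose bars reach $t$ to distinct basis vectors, and kills the others. Hence
$$r(I)=\#\{\text{bars containing }I\}.\tag{4.1}$$
For intervals $P$ and $Q$ that meet, inclusion–exclusion gives
$$\#\{\text{bars containing }P\cap Q\text{ but neither }P\text{ nor }Q\}=r(P\cap Q)+r(P\cup Q)-r(P)-r(Q).\tag{4.2}$$
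With $P=[h-1,l]$ and $Q=[h,l+1]$, this counts the copies of $[h,l]$. So the rank list and the barcode determine each other, by mutually inverse linear formulas.

Every multiset of subintervals of $[0,L]$ that covers each $j$ exactly $d_j$ times is a barcode. Indeed, label a basis of layer $j$ by the intervals containing $j$. Then send each basis vector to the one with the same label in the next layer, or to zero if there is none.

Invertible matrices $g_0,\dots,g_L$ act on weight space by $W_j\mapsto g_jW_jg_{j-1}^{-1}$. This preserves rank lists and changes $\mu(\theta)$ to $g_L\mu(\theta)g_0^{-1}$, which can be any matrix of the same size and rank. Therefore $S_r\ne\emptyset$ whenever $r$ is valid and $r[0,L]=R$.

## 5 Each Stratum Is a Manifold

Fix $\theta\in S_r$ and a flow basis at $\theta$. The idea is to keep the first vector of each chain and let a nearby network push it forward. Given $\theta'=(W'_L,\dots,W'_1)$ and a bar $b=[h,k]$, put
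$$v_{b,j}=W'_{j\triangleleft h}\,e_{b,h},\qquad h\le j\le L .$$
Throughout this section, the bars are those of $\theta$.

### 5.1 The Coordinates

Let $U$ be the set of $\theta'$ such that, for each $j$, the vectors $v_{b,j}$ with $j\in b$ form a basis of layer $j$. It is an open neighborhood of $\theta$.

A chain that died under $\theta$ may survive under $\theta'$. For $\theta'\in U$ and a bar $b$ that dies at $k<L$, record where it goes by writing
$$v_{b,k+1}=\sum_{c\,\ni\,k+1}x_{cb}\,v_{c,k+1}.\tag{5.1}$$
At $\theta'=\theta$ we have $v_{b,j}=e_{b,j}$ and $x_{cb}=0$.

**Lemma 4.** *The numbers $x_{cb}$, together with the entries of the vectors $v_{b,j}$ for $b=[h,k]$ and $h<j\le k$, form a system of analytic coordinates on $U$.*

*Proof.* Assign them any values for which these vectors, together with the fixed vectors $v_{b,h}=e_{b,h}$, form a basis in every layer. This is an open condition. Exactly one $\theta'$ has these values, because they prescribe each $W'_j$ on a basis. Namely, for each $b\ni j-1$, the vector $v_{b,j-1}$ goes to $v_{b,j}$ if $j\in b$, and to the right side of (5.1) otherwise. By Cramer's rule, this bijection and its inverse are given by rational functions whose denominators do not vanish. ∎

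### 5.2 The Equations of a Stratum

There are $d_0$ bars born at $0$. Call the $R$ copies of $[0,L]$ *full*, and the other $d_0-R$ *short*.

**Lemma 5.** *A point $\theta'\in U$ lies in $S_r$ if and only if*

1. *$x_{cb}=0$ for every linked pair of bars $(b,c)$;*
2. *$x_{cb}=0$ for every short $b$ and full $c$; and*
3. *$v_{b,L}=e_{b,L}$ for every full $b$.*

*Proof.* We first show that $\theta'$ has rank list $r$ if and only if condition 1 holds. That condition says that the sum in (5.1) uses only bars born no later than $b$.

The space $F_{t,s}=\operatorname{span}\{v_{b,t}:b\supseteq[s,t]\}$ has dimension $r[s,t]$ and lies in the image of $W'_{t\triangleleft s}$. So $\theta'$ has rank list $r$ exactly when every $F_{t,s}$ is that whole image. If so, then $v_{b,k+1}\in F_{k+1,h}$ for each $b=[h,k]$ with $k<L$, which is condition 1. Conversely, condition 1 gives $W'_{t+1}F_{t,s}\subseteq F_{t+1,s}$ for $s\le t<L$. As $F_{s,s}$ is all of layer $s$, the image of $W'_{t\triangleleft s}$ lies in $F_{t,s}$.

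Now assume condition 1. Evaluating on the basis of layer $0$ shows that $\mu(\theta')=W$ exactly when condition 3 holds and $v_{b,L}=0$ for all short $b$. For a short bar $b=[0,k]$, pushing (5.1) forward gives
$$v_{b,L}=\sum_{c\text{ full}}x_{cb}\,v_{c,L}+\sum_{\substack{c\text{ short}\\ c\,\ni\,k+1}}x_{cb}\,v_{c,L}.$$
If $v_{b,L}=0$ for all short $b$, then condition 2 follows, because the vectors $v_{c,L}$ with $c$ full are independent. If condition 2 holds, then $v_{b,L}=0$ for all short $b$, by downward induction on $k$. ∎

*Proof of Theorem 1.* We saw in Section 4 that $S_r$ is nonempty. By Lemmas 4 and 5, near each of its points $S_r$ is obtained by holding some analytic coordinates constant. So it is an embedded analytic submanifold, and its codimension is the number of those coordinates.

The three conditions involve disjoint sets of coordinates. Conditions 2 and 3 fix $R(d_0-R)$ and $Rd_L$ of them. Condition 1 fixes one for each linked pair. Given $1\le i\le k+1\le L$, there are $r[i,k+1]-r[i-1,k+1]$ bars $c$ that are born at $i$ and reach $k+1$. There are $r[i-1,k]-r[i-1,k+1]$ bars $b$ that are born before $i$ and die at $k$. Summing the products gives the formula. ∎

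## 6 The Hierarchy of Strata

First we describe moves in terms of bars. Replace two linked bars $[h,k]$ and $[i,l]$ by their union $[h,l]$ and their intersection $[i,k]$, omitting the latter if it is empty. By (4.1), this adds $1$ to $r(I)$ exactly when $I$ lies in the union but in neither of the two bars. That is the move of Section 2.

Conversely, if two valid rank lists differ by this move, then their barcodes differ by this replacement, because the linear relation (4.1) is invertible. In particular, the first barcode contains $[h,k]$ and $[i,l]$.

*Proof of Theorem 2.* A implies B because $S_r\ne\emptyset$. B implies C because each inequality $\operatorname{rk}W_{t\triangleleft s}\le z[s,t]$ defines a closed set. C implies D by Lemma 7 below and induction on $\sum_I(z(I)-r(I))$.

Finally, assume D. No move lowers a rank, so every list in the sequence has the value $R$ on $[0,L]$. Applying Lemma 6 to each move gives A. ∎

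### 6.1 Realizing a Move

**Lemma 6.** *Suppose a move takes $r$ to $u$, both lists are valid, and $r[0,L]=u[0,L]=R$. Then $S_r\subseteq\bar S_u$.*

*Proof.* Take $\theta\in S_r$ and a flow basis at $\theta$. Let $b=[h,k]$ and $c=[i,l]$ be the bars of the move. For $\varepsilon\ne0$, define $\theta_\varepsilon$ by changing $W_{k+1}$ on one basis vector: send $e_{b,k}$ to $\varepsilon e_{c,k+1}$ instead of to zero.

The chain starting from $e_{b,h}$ now has bar $[h,l]$. If $i\le k$, replace $c$ by the chain starting from $e_{c,i}-\varepsilon^{-1}e_{b,i}$, which has bar $[i,k]$. If $i=k+1$, delete $c$. Together with the unchanged chains, this is a flow basis at $\theta_\varepsilon$. So $\theta_\varepsilon$ has rank list $u$.

As $r[0,L]=u[0,L]$, we have $[h,l]\ne[0,L]$. Thus no chain born at $0$ changes its value in layer $L$, and $\mu(\theta_\varepsilon)=W$. Now let $\varepsilon\to0$. ∎

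### 6.2 Finding a Move

**Lemma 7.** *Let $r\le z$ be distinct valid rank lists. Then $z$ is obtained by one move from a valid rank list $u\ge r$.*

*Proof.* Call an interval $I$ *tight* if $r(I)=z(I)$, and *slack* otherwise. Single points are tight, and so are intervals not contained in $[0,L]$. Comparing (4.2) for $z$ with (4.2) for $r$ shows:

> $(*)$ If two tight intervals meet, and their intersection or their union is slack, then $z$ has a bar that contains their intersection but contains neither of them.

Let $[h,l]$ be a longest slack interval. By $(*)$ applied to $[h-1,l]$ and $[h,l+1]$, it is a bar of $z$.

Call a nonempty interval $J\subseteq[h,l]$ *safe* if every interval $I$ with $J\subseteq I\subseteq[h,l]$ is slack. For instance, $[h,l]$ is safe. Let $[s,t]$ be a shortest safe interval, and note that $s<t$. We claim that there are $i\le k+1$ such that $[i-1,k+1]$ is safe and $[i,k]$ is either empty or a bar of $z$.

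If $t=s+1$, take $i=t$ and $k=s$. Otherwise, $[s,t-1]$ and $[s+1,t]$ meet. Neither is safe, so they lie in tight subintervals $P$ and $Q$ of $[h,l]$. Neither $P$ nor $Q$ contains $[s,t]$, so
$$P=[s',t-1],\qquad Q=[s+1,t'],\qquad h\le s'\le s,\quad t\le t'\le l .$$
Their union contains $[s,t]$ and is therefore slack. By $(*)$, $z$ has a bar $[i,k]$ with $s'<i\le s+1$ and $t-1\le k<t'$. Then $[s,t]\subseteq[i-1,k+1]\subseteq[h,l]$, which proves the claim.

In the barcode of $z$, replace $[h,l]$ and $[i,k]$ (if nonempty) by the linked pair $[h,k]$, $[i,l]$. Each layer is covered as often as before, so the result has a valid rank list $u$, and one move takes $u$ to $z$. The list $u$ is smaller than $z$, by one, only on the intervals between $[i-1,k+1]$ and $[h,l]$. These are slack, so $u\ge r$. ∎

## 7 The Tangent and Normal Spaces

Both theorems are now proved. The tangent and normal spaces were not needed, but they follow by differentiating Lemma 5.

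Return to the setting of Section 5. Let $(f_{c,j})_{c\ni j}$ be the basis dual to $(e_{c,j})_{c\ni j}$, and put $f_{c,j}=0$ for $j\notin c$. Let $\psi_{cb}$ be the weight vector whose $j$th matrix is $f_{c,j}e_{b,j-1}^\top$ for every $j$. For $j\in c$ and $j-1\in b$, let $E^j_{cb}$ be the weight vector whose $j$th matrix is $e_{c,j}f_{b,j-1}^\top$ and whose other matrices are zero.

Call a pair of bars $(b,c)$ *constrained* if it is linked, or $b$ is short and $c$ is full, or $b$ is full and $L\in c$.

**Corollary 8.** *The vectors $\psi_{cb}$ for constrained pairs form a basis of the normal space of $S_r$ at $\theta$. A basis of the tangent space consists of the $E^j_{cb}$ for unconstrained pairs and the differences $E^{j+1}_{cb}-E^j_{cb}$, wherever both terms are defined, for constrained pairs.*

*Proof.* The gradients of the coordinates fixed in Lemma 5 form a basis of the normal space. In condition 3 we may use the coordinates $f_{c,L}^\top v_{b,L}$ with $L\in c$. All the $x_{cb}$ vanish at $\theta$, so (5.1) gives $dx_{cb}=f_{c,k+1}^\top\,dv_{b,k+1}$ there.

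In each case, then, we need the differential of $f_{c,t}^\top v_{b,t}$, where $b=[h,k]$ and $t=\min(k+1,L)\in c$. By the product rule it is
$$\sum_{j=h+1}^{t}f_{c,t}^\top W_{t\triangleleft j}\,\Delta W_j\,e_{b,j-1}=\sum_{j=1}^{L}f_{c,j}^\top\,\Delta W_j\,e_{b,j-1}.$$
So the gradient is $\psi_{cb}$.

The $E^j_{cb}$ form a basis of weight space. The inner product of a vector with $\psi_{cb}$ is the sum over $j$ of its coefficients on the $E^j_{cb}$. The tangent space is where these sums vanish for all constrained pairs, which gives the second claim. ∎

These bases refine the prebases $\Psi^{\rm strat}$ and $\Theta^{\rm strat}$ of [7], when those are built from complementary flow bases.

## 8 Connections with Quivers, Control Theory, and Bruhat Order

Lemma 3 is the case of Gabriel's theorem [2] known in persistent homology as the interval decomposition. Its proof is the familiar chain-shortening argument for the Jordan form of a nilpotent matrix, which I recall from Tao [8].

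The coordinates of Section 5 adapt an idea from control theory. Hazewinkel and Kalman [4] parametrize linear systems by choosing a basis of iterated images and expanding the next image in that basis. Gaiduk, Sergeichuk, and Zharko [3] obtain a related local normal form for chains of linear maps, as a miniversal deformation. The main simplification in this note is Lemma 5. In these coordinates, the rank conditions and the equation $\mu(\theta')=W$ together just fix coordinates, so smoothness, dimension, and tangent spaces need no separate theories.

If the product $W$ is not held fixed, Theorem 2 becomes a classical statement about orbit closures, due to Abeasis and Del Fra [1] and Zelevinsky [9]. The word "linked" is Zelevinsky's. The cycle of implications follows [7], and Magyar [5] uses the same plan for the Bruhat order on pairs of flags. The perturbation in Lemma 6 is standard.

Lemma 7 is a streamlining of the argument in [7], and I claim no new principle for it. The ideas of working backward from $z$, starting with a longest slack interval, and using a four-term rank identity come from there. The symmetric choice of a shortest safe interval replaces that paper's search algorithm and its correctness proof. Statement $(*)$ is a form of the uncrossing of tight sets used in submodular optimization.

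## References

[1] S. Abeasis and A. Del Fra. Degenerations for the representations of an equioriented quiver of type $A_m$. *Boll. Un. Mat. Ital. Suppl.* 2:157–171, 1980.

[2] P. Gabriel. Unzerlegbare Darstellungen I. *Manuscripta Math.* 6:71–103, 1972.

[3] T. N. Gaiduk, V. V. Sergeichuk, and N. A. Zharko. Miniversal deformations of chains of linear mappings. arXiv:0710.1278.

[4] M. Hazewinkel and R. E. Kalman. On invariants, canonical forms and moduli for linear, constant, finite dimensional, dynamical systems. *Lecture Notes in Economics and Mathematical Systems* 131, Springer, 1976.

[5] P. Magyar. Bruhat order for two flags and a line. *J. Algebraic Combin.* 21:71–101, 2005.

[6] S. Pepin Lehalleur and R. Rimányi. Geometry of the fibers of the multiplication map of deep linear neural networks. arXiv:2411.19920.

[7] J. R. Shewchuk and S. Bhattacharya. The geometry of the set of equivalent linear neural networks. arXiv:2404.14855.

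[8] T. Tao. The Jordan normal form and the Euclidean algorithm. *What's New* (blog), 2007.

[9] A. V. Zelevinsky. A $p$-adic analog of the Kazhdan–Lusztig hypothesis. *Funct. Anal. Appl.* 15:83–92, 1981.
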